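# On the performance limits of linear networked control systems under sensor replay attacks with finite time stamps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a stabilizable discrete-time linear plant with spectral radius at least one and bounded adversarial noise. Its quantized measurements travel in packets that can be replayed but not forged, and that carry only an $r$-bit time stamp, $r\ge0$. The attack budget recovers after a bounded idle period, and the state can be reconstructed whenever the attacked instants are known.

We determine, up to constant factors in time and radius, how long the best controller keeps the state and input within a large radius $R$ against an attacker with unlimited memory. This time is $2^rR^p$ times the corresponding time against an attacker who can forge packets, where $p$ is the number of output directions that the input can move.

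For fixed $r$, a bound on consecutive attacks, and spectral radius above one, the optimal growth of the state is of order $(t/\ln t)^{1/p}$. In the same setting, the optimal long-run average quadratic cost against an attacker who stores $b\ge2$ packets is of order $b^{2/p}/\ln b$. The cost law also holds for bounded i.i.d. noise that excites an unstable mode, if the attacker can read the commands. The converses cover randomized controllers, and the matching controllers use the plant output as a one-time challenge.

## I. Introduction

Message authentication stops an intruder from inventing measurements, but a recorded packet is still authentic when it is sent again. Time stamps are the usual remedy. However, many sensors provide none, and a counter of fixed length eventually wraps around. The operator must then decide from the behavior of the plant which packets are fresh.

We consider the remotely controlled loop of Zhu and Martínez [1]. They assume that time stamps expose every replay. They then bound the cost of a buffered receding-horizon law in terms of the number of consecutive attacks, and remark that measurement replays can be treated similarly. We keep their buffer and their protected command channel, add noise and quantization, and drop the detection assumption on the sensor channel. We ask what performance *any* controller can then achieve.

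*Literature review.* A detected replay acts as a packet loss. Buffered predictive control under losses is analyzed in [1]–[3], and state reconstruction under constrained loss patterns in [4]. Physical watermarking detects replays by adding a private excitation to the input; see [5]–[7] and, recently, [8]. That work provides detection guarantees and trade-offs between detection and nominal cost. Here the operator must keep controlling the plant while the attacker interleaves genuine packets with adaptively selected recordings.

For forged measurements, [9] characterizes when two states can explain the same corrupted data, and [10] shows that intermittent enforcement of integrity limits stealthy attacks. In distributed computing, [11], [12] prove limitations of protocols with bounded headers by accumulating old packets until a false execution can be simulated.

Our converse combines that accumulation idea with the two-explanation argument of [9] and with symmetrization as used for arbitrarily varying channels [13]. Our controller combines watermarking with the one-time challenges of [14]. We know of no earlier matching bounds on lifetime or cost in terms of stamp length, constraint size and attacker memory.

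*Contributions.* Under the assumptions of Section II, we prove the following.

- For every attack budget that recovers after a bounded idle period, restricting the attacker from forgery to replay multiplies the optimal lifetime by $2^rR^p$, up to constants in time and radius (Theorem II.1).
- For the budget of [1], fixed $r$ and an exponentially unstable plant, we find the order of the optimal cost for every horizon and every attacker memory (Theorem II.2).
- For the budget of [1] and unlimited attacker memory, no fixed stamp length and no watermark guarantees a bounded state. The optimal growth is nevertheless sublinear, and we find its order (Corollary III.1).

## II. Attack-resilient probing control

### A. Description of the controlled system

The plant and the sensor are

$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad y(k)=[Cx(k)+v(k)],\qquad x(0)=0. \tag{1}$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb Z^{n_y}$, and $[\cdot]$ applies $\lfloor\cdot+\frac12\rfloor$ to each component. The noise satisfies $\|w(k)\|\le1$ and $\|v(k)\|_\infty\le1$. Unmarked norms are Euclidean. Let $\lambda_A$ be the spectral radius of $A$, and put

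$$\mathcal R=\operatorname{im}\begin{pmatrix}B&AB&\cdots&A^{n-1}B\end{pmatrix},\qquad p=\dim C\mathcal R .$$

**Assumption II.1 (Stabilizability).** $(A,B)$ is stabilizable and $\lambda_A\ge1$.

If $\lambda_A<1$, the zero input already keeps the state bounded. By pole placement on $\mathcal R$, fix $K$ such that $\bar A=A+BK$ is Schur stable and $\bar A^nB=0$.

### B. The closed-loop system with the replay attacker

At time $k$ the sensor emits the packet $\pi(k)=(y(k),\,k\bmod 2^r)$. The attacker has a memory $M^a(k)$ of at most $b$ packets, where $1\le b\le\infty$, with

$$M^a(0)=\emptyset,\qquad M^a(k+1)\subseteq M^a(k)\cup\{\pi(k)\}.$$

If the attacker is idle, then $\vartheta(k)=0$ and the operator receives $\pi(k)$. Otherwise $\vartheta(k)=1$ and the operator receives a packet that the attacker selects from $M^a(k)$. The measurement in the received packet is denoted by $z(k)$. The operator is not told $\vartheta(k)$.

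**Assumption II.2 (Attack budget).** The admissible sequences $\vartheta$ are those whose finite segments all lie in a given set $\Sigma$ of binary words. This set contains the empty word and is closed under taking segments. For some $g\ge1$, it contains $\vartheta0^g\vartheta'$ whenever it contains $\vartheta$ and $\vartheta'$.

The budget of [1] is the set $\Sigma_S$ of words with at most $S\ge1$ consecutive ones. It has $g=1$.

**Assumption II.3 (Constructibility under losses).** For some $L\ge1$, every word $\vartheta_0\cdots\vartheta_{L-1}\in\Sigma$ satisfies

$$\bigcap_{j:\,\vartheta_j=0}\ker CA^j\subseteq\ker A^L .$$

This is practical constructibility in the sense of [4]. It holds with $L=S+1$ in the setting of [1], where $C=I$ and $\Sigma=\Sigma_S$. The assumptions imply $p\ge1$. Otherwise $\mathcal R\subseteq\ker A^L$, and stabilizability would give $\lambda_A<1$.

Commands are treated as in [1]. They carry full time stamps, the first one is delivered, at most $S\ge1$ consecutive ones are attacked, and the actuator buffers the latest fresh input sequence.

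A *controller* is any causal, possibly randomized, rule that maps received packets to commands. An *adversary* causally chooses the noise, the attacks and the memory updates. It may know the controller and the entire past, but not the controller's future random draws. The bound $b$ restricts the packets available for replay and places no limit on computation.

The *lifetime* of the constraints of radius $R$ is

$$T(R)=\sup_{\text{controller}}\ \inf_{\text{adversary}}\ \mathbb E\,\inf\{k:\|x(k)\|>R\ \text{or}\ \|u(k)\|>R\},\qquad b=\infty .$$

Let $T_F(R)$ be the same quantity for a *forger*, who may deliver an arbitrary packet when $\vartheta(k)=1$. For positive definite $P$ and $Q$, the optimal average cost is

$$J(t,b)=\inf_{\text{controller}}\ \sup_{\text{adversary}}\ \frac1t\,\mathbb E\sum_{k=1}^t\big(\|x(k)\|_P^2+\|u(k)\|_Q^2\big).$$

For $J(\infty,b)$, the average is replaced by its upper limit as $t\to\infty$.

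We also need to measure how quickly two explanations of the same data can separate. For $t\ge1$, let $D(t)$ be the maximum of $\|d(t)\|$ over words $\vartheta^0,\vartheta^1\in\Sigma$ of length $t$ and sequences $d$ such that $d(0)=0$ and, for $0\le j<t$,

$$\|d(j+1)-Ad(j)\|\le1,\qquad \|Cd(j)\|\le1\ \text{ if }\ \vartheta^0_j=\vartheta^1_j=0. \tag{2}$$

Then $D(1)=1$, and prefixing a zero shows that $D$ is nondecreasing. Put

$$\tau(R)=\min\{t\ge1:D(t)>R\},\qquad \min\emptyset=\infty .$$

### C. Attack-resilient probing control law

The law alternates long quiet phases with short, large probes. A probe moves the output to values that the attacker has not recorded, so that the operator can recognize fresh packets.

A *trajectory* is a solution of the state equation with the applied inputs, any initial state, and any disturbance of norm at most one. A trajectory $x'$ *fits* time $k$ if $\|z(k)-Cx'(k)\|\le\delta_0$. The true trajectory fits every unattacked time. Table I lists the constants. All time intervals are sets of integers.

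**Table I. Main notation.**

| Symbol | Definition |
|---|---|
| $H$ | $S+n+L$, the length of a probe |
| $H'$ | $H+S+n$, the length of a probe and its transient |
| $\delta_0$ | $\frac32\sqrt{n_y}$, a bound on $\Vert y-Cx\Vert$ |
| $\delta_1$ | the reconstruction error in Lemma V.1 |
| $\delta$ | $\delta_0+\Vert C\Vert\max_{0\le j\le H'}\big(\delta_1\Vert A^j\Vert+\sum_{i<j}\Vert A^i\Vert\big)$ |

**Algorithm 1 (Attack-resilient probing control).** Choose an integer $\ell\ge H$ and an amplitude $\sigma\ge1$. Start with $t_0=0$ and the estimate $\bar x=0$. All selections follow fixed measurable rules.

1. *Quiet phase.* Set $u=0$ on $[t_0,t_0+S)$. For each $k\in[t_0+S,t_0+\ell)$, select a word of $\Sigma$ indexed by $[t_0,k-S)$ and a trajectory $x'$ on $[t_0,k]$ that fits its zeros and satisfies $\|x'(t_0)-\bar x\|\le\delta_1$. Set $u(k)=Kx'(k)$. Then put $s=t_0+\ell$.
2. *Candidates.* For each word of $\Sigma$ indexed by $[s-L,s)$, select a trajectory on $[s-L,s]$ that fits its zeros, if one exists. Let $\Xi$ be the set of their endpoints, so that $|\Xi|\le2^L$.
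3. *Probe.* Set $u=0$ on $[s,s+S)$. At time $s$ choose
$$a=(u(s+S),\dots,u(s+H-1))\in[-\sigma,\sigma]^{m(n+L)}.$$
For $\xi\in\Xi$ and $k\ge s$, define the predicted output
$$\eta_\xi(k)=CA^{k-s}\xi+\sum_{i=s}^{k-1}CA^{k-1-i}Bu(i).$$
4. *Test.* Let $W=[s+H-L,s+H)$. Accept a time $k\in W$ if the received stamp is $k\bmod2^r$ and $\|z(k)-\eta_\xi(k)\|\le\delta$ for some $\xi\in\Xi$. The test *passes* if some trajectory on $[s+H-L,s+H]$ fits all accepted times. In that case, let $\bar x$ be its endpoint, put $t_0=s+H$, and go to Step 1. Otherwise, replace $s$ by $s+H$ and go to Step 2.

The vector $a$ is chosen by one of two rules. The *random rule* draws it uniformly from the cube. The deterministic *ledger rule*, specified in Section V, avoids every packet that the sensor may have emitted before.

The input $u(k)$ depends only on packets received before time $k-S$. The operator can therefore send $(u(k),\dots,u(k+S))$ at time $k$. The buffer then always contains the current input, and attacks on commands have no effect.

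**Theorem II.1 (Lifetime of the constraints).** Let Assumptions II.1–II.3 hold. There are $c,\kappa,R_0>0$, depending only on $(A,B,C,\Sigma,S)$, such that for all $r\ge0$ and $R\ge R_0$,

$$c\,\tau(cR)\le T_F(R)\le\kappa\,\tau(2R), \tag{3}$$

$$c\,2^rR^p\,\tau(cR)\le T(R)\le\kappa\,2^rR^p\,\tau(2R). \tag{4}$$

1. **(Achievability)** Deterministic controllers attain the lower bounds on every run.
2. **(Converse)** The upper bound in (4) holds for the state constraint alone. It is enforced by an adversary that does not depend on the controller, draws the noise in advance, and neither reads nor attacks the commands.

We write $f\asymp h$ when $f/h$ lies between two positive constants.

**Theorem II.2 (Optimal cost and attacker memory).** Let Assumptions II.1–II.3 hold with $\Sigma=\Sigma_S$ and $\lambda_A>1$, and fix $r$. For $3\le t\le\infty$ and $1\le b\le\infty$, put $N=2+\min\{b,\,t/\ln t\}$, with $N=2+b$ if $t=\infty$. Then

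$$J(t,b)\asymp\frac{N^{2/p}}{\ln N}, \tag{5}$$

with constants independent of $t$ and $b$. Both sides are infinite when $t=b=\infty$. This holds in each of the following settings.

1. **(Adversarial noise)** The adversary chooses the noise. The lower bound requires no access to the commands.
2. **(Random noise)** The sequences $w$ and $v$ are independent, each is i.i.d. within the stated bounds, and the attacker cannot influence them. For some left eigenvector $f$ of $A$ whose eigenvalue has modulus above one, $f^*w(0)$ is not almost surely constant. The attacker knows the model and reads the sensor packets and the commands. The constants may depend on the noise laws.

**Remark II.1.** The converses cover every watermarking scheme, since such a scheme is a randomized controller. They rely on a recorded packet remaining valid whenever its stamp recurs. Renewing the authentication key, or authenticating an unbounded shared counter, lies outside the model.

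## III. Discussion and an example

### A. Explicit rates under consecutive attacks

The words $0101\cdots$ and $1010\cdots$ belong to $\Sigma_S$ and have no common zero. The output condition in (2) can thus be dropped, and

$$D(t)=\max_{\|f\|=1}\sum_{j<t}\|(A^T)^jf\| .$$

This lies between $\frac1n\sum_{j<t}\|A^j\|$ and $\sum_{j<t}\|A^j\|$, where the lower bound follows by averaging over the coordinate vectors. Let $q$ be the size of the largest Jordan block among the eigenvalues of modulus $\lambda_A$. Since $\|A^j\|\asymp(j+1)^{q-1}\lambda_A^j$, we obtain, for $R\ge2$,

$$\begin{aligned}
\lambda_A>1:&\quad D(t)\asymp t^{q-1}\lambda_A^t,\qquad \tau(R)\asymp\ln R,\qquad \sum_{k\le t}D(k)^2\asymp D(t)^2;\\
\lambda_A=1:&\quad D(t)\asymp t^{q},\qquad \tau(R)\asymp R^{1/q}.
\end{aligned}\tag{6}$$

**Corollary III.1 (Optimal growth).** Let Assumptions II.1–II.3 hold with $\Sigma=\Sigma_S$ and $b=\infty$, and fix $r$. Put

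$$G(t)=\begin{cases}(t/\ln t)^{1/p},&\lambda_A>1,\\ t^{q/(pq+1)},&\lambda_A=1.\end{cases}$$

There are $c,\kappa>0$ with the following properties. One deterministic controller guarantees $\|x(t)\|+\|u(t)\|\le\kappa G(t)$ for all $t\ge3$. For each sufficiently large $t$, one adversary forces $\max_{k\le t}\|x(k)\|>cG(t)$ with probability at least $1/2$ against every controller.

The exponents do not depend on $S$. Isolated replays already cause the same order of growth as long bursts.

### B. Other attack budgets

Let $C=I$, and allow at most $h$ attacks in any $\nu$ consecutive steps, where $1\le h<\nu$. Assumptions II.2 and II.3 hold with $g=L=\nu$.

If $2h<\nu$, any two admissible words share a zero in every window of length $\nu$. Then $D$ is bounded, and $T(R)=\infty$ for large $R$. If $2h\ge\nu$, two complementary periodic words are admissible, so (6) applies and $T(R)$ is finite. Bounded operation is thus possible exactly when the attack fraction $h/\nu$ is below one half.

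### C. A reverse scenario

Suppose that $\Sigma=\Sigma_S$ and that a mission length $t$ and a large radius $R$ are prescribed. By (4) and (6), the least stamp length for which $T(R)\ge t$ is

$$r^*=\max\{0,\ \log_2t-p\log_2R-\log_2\tau(R)\}+O(1).$$

Each output direction that the input can move is worth $\log_2R$ bits of time stamp. The operator obtains these bits without modifying the sensor.

### D. Example

Take the plant of [1], with $A=\begin{pmatrix}2&1\\1&2\end{pmatrix}$ and $B=\begin{pmatrix}2\\1\end{pmatrix}$, and let $\Sigma=\Sigma_S$. It is controllable and has $\lambda_A=3$. For $C=(1\ \ 0)$, any two of the rows $CA^j=\frac12(3^j+1,\ 3^j-1)$ are independent, so Assumption II.3 holds with $L=2S+2$. The optimal orders are as follows, with $r$ fixed in the last two columns.

| Sensor | $T_F(R)$ | $T(R)$ | State growth | $J(\infty,b)$, $b\ge2$ |
|---|---|---|---|---|
| $C=(1\ \ 0)$ | $\ln R$ | $2^rR\ln R$ | $t/\ln t$ | $b^2/\ln b$ |
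| $C=I$ | $\ln R$ | $2^rR^2\ln R$ | $\sqrt{t/\ln t}$ | $b/\ln b$ |

A second measurement in the same packet leaves the order of the lifetime under forgery unchanged, but improves every order under replay.

## IV. Conclusions

For linear plants with quantized measurements and finite time stamps, we have determined the optimal constraint lifetime up to constants in time and radius. Under a bound on consecutive attacks, we have also found the order of the optimal state growth and, for exponentially unstable plants, of the optimal quadratic cost. Rare, large probes attain all these orders. The constants are not sharp, and their best dependence on $S$ remains open.

## V. Appendix: Technical proofs

We first establish four properties of Algorithm 1 and one property of an attack, and then prove the main results. The letters $c$ and $\kappa$ denote positive constants that may change between occurrences. Through the proof of Theorem II.1 they depend only on $(A,B,C,\Sigma,S)$. Afterwards they may also depend on $r$, $P$, $Q$ and the noise laws.

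With $e(k)=u(k)-Kx(k)$, every run satisfies

$$x(k)=\sum_{j<\min\{n,k\}}\bar A^jBe(k-1-j)+\sum_{j<k}\bar A^jw(k-1-j). \tag{7}$$

The first sum lies in $\mathcal R$, and the second is uniformly bounded.

**Lemma V.1 (Reconstruction).** There is $\delta_1$ with the following property. If two trajectories on $[s,s+L]$ fit the zeros of the same word of $\Sigma$ indexed by $[s,s+L)$, then their endpoints differ by at most $\delta_1$.

*Proof.* Assumption II.3 gives matrices $F_j$ with $A^L=\sum_{j:\vartheta_j=0}F_jCA^j$. The difference $d$ of the trajectories satisfies $\|d(s+j)-A^jd(s)\|\le\kappa$ for $j\le L$. It also satisfies $\|Cd(s+j)\|\le2\delta_0$ when $\vartheta_j=0$. Hence $A^Ld(s)$ is bounded, and so is $d(s+L)$. Take the maximum over the finitely many words. ∎

The next lemma shows that a passed test is always correct, and gives conditions under which the test passes.

**Lemma V.2 (Validity of the test).** Consider a probe that starts at time $s$.

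1. Some $\xi^*\in\Xi$ satisfies $\|y(k)-\eta_{\xi^*}(k)\|\le\delta$ for all $k\in[s,s+H')$.
2. If the test passes, then $\|\bar x-x(s+H)\|\le\delta_1$.
3. The test passes if both of the following hold:
   - **(A)** $\|\eta_\xi(k)-\eta_{\xi'}(k')\|>2\delta$ for all $\xi,\xi'\in\Xi$, $k\in W$ and $s\le k'<k$.
   - **(B)** No packet in $M^a(s)$ would be accepted at any time in $W$.

*Proof.* The true attack word on $[s-L,s)$ yields a candidate $\xi^*$, because the true trajectory fits its zeros. Lemma V.1 gives $\|\xi^*-x(s)\|\le\delta_1$. Claim 1 now follows from the definition of $\delta$.

By Claim 1, every unattacked time in $W$ is accepted. A trajectory that fits all accepted times therefore fits the zeros of the true word on $W$. Lemma V.1 gives Claim 2.

A packet replayed at $k\in W$ either lies in $M^a(s)$ or equals $\pi(k')$ with $s\le k'<k$. In the first case it is rejected by (B). In the second case its value is within $\delta$ of $\eta_{\xi^*}(k')$, so it is rejected by (A). All accepted times are thus unattacked, and the true trajectory fits them. ∎

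By induction, $\|\bar x-x(t_0)\|\le\delta_1$ in every quiet phase. The true trajectory and the true word show that the selection in Step 1 is always possible.

**Lemma V.3 (Spreading of a random probe).** Fix the past before time $s$, and let $a$ be uniform on the cube. For $\xi,\xi'\in\Xi$, $k\in W$, $s\le k'<k$, any fixed $\zeta\in\mathbb R^{n_y}$ and any $h>0$,

$$\mathbb P\big(\|\eta_\xi(k)-\zeta\|\le h\big)\le\kappa(h/\sigma)^p,\qquad
\mathbb P\big(\|\eta_\xi(k)-\eta_{\xi'}(k')\|\le h\big)\le\kappa h/\sigma .$$

*Proof.* If a matrix $E$ has rank at least $i$, then $\mathbb P(\|Ea-\zeta\|\le h)\le\kappa_E(h/\sigma)^i$ for every $\zeta$. To see this, choose an invertible $i\times i$ submatrix and condition on the other coordinates of $a$.

Since $k\ge s+S+n$, the inputs $u(k-n),\dots,u(k-1)$ are components of $a$. The linear part of $a\mapsto\eta_\xi(k)$ therefore has rank $p$.

Let $\mu<n$ be the least index with $CA^\mu B\ne0$. The input $u(k-1-\mu)$ enters $\eta_\xi(k)$ through $CA^\mu B$ and does not affect $\eta_{\xi'}(k')$. The linear part of the difference thus has rank at least one.

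These linear parts depend only on $k-s$ and $k'-s$, so only finitely many occur. ∎

**Lemma V.4 (Bounds on the state and input).** The following bounds hold with $\kappa$ independent of $\ell$ and $\sigma$, even against a forger.

1. For $t_0+S+n\le k\le t_0+\ell$: $\ \|x(k)\|+\|u(k)\|\le\kappa D(k-t_0)$.
2. For $t_0\le k<t_0+S+n$: $\ \|x(k)\|+\|u(k)\|\le\kappa(\|x(t_0)\|+1)$.
3. For $s\le k\le s+H$: $\ \|x(k)\|+\|u(k)\|\le\kappa(\|x(s)\|+\sigma)$.

*Proof.* Claims 1 and 2 of Lemma V.2 do not use the restriction to replays, so $\|\bar x-x(t_0)\|\le\delta_1$ also holds against a forger.

Let $x'$ be the trajectory selected for $u(k)$ in Step 1, and put $d=x'-x$. Then $\|d(t_0)\|\le2\delta_1$ and $\|d(j+1)-Ad(j)\|\le2$. Moreover, $\|Cd(j)\|\le2\delta_0$ at the common zeros of the selected and true words on $[t_0,k-S)$.

Divide $d$ by $2\max\{1,\delta_0,\delta_1\}$, and prefix a zero to it and to both words. The result satisfies (2). Since $S\ge1$,

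$$\|d(k-S)\|\le\kappa D(k-S-t_0+1)\le\kappa D(k-t_0).$$

Propagating for $S$ more steps and using $D\ge1$ gives

$$\|e(k)\|=\|Kd(k)\|\le\kappa D(k-t_0),\qquad t_0+S\le k<t_0+\ell. \tag{8}$$

Claim 1 follows from (7), (8) and $u(t_0+\ell)=0$. Claim 2 follows by iterating (1) at most $S+n$ times, with $u=0$ or $u=Kx+e$. Claim 3 follows by iterating (1) at most $H$ times, with $\|u\|\le\sqrt m\,\sigma$. ∎

We turn to the attack. For $R\ge1$, let $\mathcal P_R$ be the set of packets that the sensor can emit, under any inputs and admissible noise, at a time when $\|x\|\le R$. By (7), their values are integer points within a fixed distance of a ball of radius $\kappa R$ in $C\mathcal R$. Hence

$$|\mathcal P_R|\le\kappa2^rR^p. \tag{9}$$

The attacker leaves the commands alone. It stores every packet of $\mathcal P_R$ that it lets through, and deletes nothing. It is idle on $[0,g)$, so it holds $\pi(0)$. It then plays rounds, each consisting of $t_*$ steps followed by $g$ idle steps. We represent all randomness of the controller by a seed.

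A round that starts at $k_0$ uses two words $\vartheta^0,\vartheta^1\in\Sigma$ of length $t_*$, two admissible noise sequences $\omega^0,\omega^1$, and a fair bit $\beta$. The real noise is $\omega^\beta$.

Consider a *virtual run* with two plants $x^0,x^1$, driven by $\omega^0,\omega^1$ and by common inputs. Before $k_0$, the controller receives what it received in the real run. At time $k_0+j$ with $j<t_*$, it is shown the packet of plant $i$ if $\vartheta^i_j=0$, and $\pi(0)$ if neither letter is zero. We require:

- **(R1)** The two plants emit the same packet when $\vartheta^0_j=\vartheta^1_j=0$.
- **(R2)** The bit $\beta$ is independent of the collection consisting of the seed, the packets emitted and received before $k_0$, and $(\omega^0,\omega^1)$.
- **(R3)** While the real and virtual runs agree, the attacker can compute the packet to be shown.

As long as that packet is in its memory, the attacker delivers it, by staying idle if $\vartheta^\beta_j=0$ and by a replay otherwise. The first time the packet is missing from its memory, the attacker stays idle, and remains so until the round ends. The resulting attack sequence is admissible by Assumption II.2.

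Call the round *productive* if, during it, the memory grows or $\|x(k)\|>R$ at some time.

**Lemma V.5 (Progress of the attacker).** Under (R1)–(R3),

$$\mathbb P(\text{the round is productive})\ge\tfrac12\,\mathbb P\big(\|x^1(k_0+t_*)-x^0(k_0+t_*)\|>2R\big).$$

*Proof.* In the virtual run, let $j_*\le t_*$ be the first offset at which a plant has norm above $R$ or the shown packet is not in $M^a(k_0)$. Such an offset exists on the event on the right-hand side.

Let $\beta_*$ be the least index of a plant with norm above $R$ at that offset. If there is none, let $\beta_*$ be the least index with $\vartheta^{\beta_*}_{j_*}=0$. This index exists because $\pi(0)$ is stored.

The set $M^a(k_0)$ consists of the previously received packets that lie in $\mathcal P_R$. By (R2), the virtual run and $(j_*,\beta_*)$ are therefore independent of $\beta$. Given the virtual run, $\beta=\beta_*$ has probability $1/2$.

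The controller receives the same packets in both runs before $k_0+j_*$. Hence the real plant coincides with plant $\beta$ at that time. If $\beta=\beta_*$, then either the real state has norm above $R$, or the real plant emits a packet in $\mathcal P_R\setminus M^a(k_0)$. In the latter case the attacker lets the packet through and stores it. ∎

**Proof of Theorem II.1.**

**[Part 1: Achievability]** First run Step 1 forever. Lemma V.4 gives $\|x(k)\|+\|u(k)\|\le\kappa D(k)$ for $k\ge1$, even against a forger. This proves the lower bound in (3). It also proves the lower bound in (4) when $\tau(cR)=\infty$ and $c$ is small enough.

Now let $\rho\ge D(H+2)$ satisfy $\tau(\rho)<\infty$. Choose $\ell\in\{\tau(\rho)-2,\tau(\rho)-1\}$ such that $\ell+H$ is odd. Then $\ell\ge\max\{H,\tau(\rho)/2\}$ and $D(\ell)\le\rho$. Put

$$\sigma=\Gamma\rho,\qquad I=2^r\lfloor\rho^p\rfloor,$$

with a constant $\Gamma\ge1$ to be fixed. We show by induction that the probes $0,\dots,I-1$ can be chosen so that all their tests pass.

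Suppose that the probes before probe $i<I$ have passed. Then probe $j\le i$ starts at $s_j=\ell+j(\ell+H)$. Call the intervals $[s_j,s_j+H')$ *active*. They are disjoint because $\ell\ge H$. By Lemma V.4, there is a constant $\kappa_1\ge1$, independent of $\Gamma$, such that $\|y(k)\|\le\kappa_1\rho$ at every inactive time $k<s_i$.

The *ledger* lists the pairs $(\eta_\xi(k),\,k\bmod2^r)$, where $k$ ranges over the active interval of an earlier probe and $\xi$ over the candidates of that probe. The operator knows these pairs at time $s_i$. By Lemma V.2, every packet emitted at an earlier active time is within $\delta$ of a ledger entry with the same stamp.

Since $\ell+H$ is odd, any $2^r$ consecutive starting times $s_j$ are distinct modulo $2^r$. Each stamp therefore occurs in at most

$$2^LH'\lceil i/2^r\rceil\le2^LH'\rho^p$$

ledger entries.

The *ledger rule* chooses $a$ so that (A) holds and, for all $\xi\in\Xi$ and $k\in W$,

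$$\|\eta_\xi(k)\|>\kappa_1\rho+\delta,\qquad \|\eta_\xi(k)-\zeta\|>2\delta\ \text{ for every ledger entry }(\zeta,\,k\bmod2^r). \tag{10}$$

By Lemma V.3 and a union bound, a uniform $a$ violates (A) or (10) with probability at most

$$\kappa\big(\sigma^{-1}+(\rho/\sigma)^p+\rho^p\sigma^{-p}\big)\le3\kappa/\Gamma .$$

Fix $\Gamma$ so that this is below one. A suitable $a$ then exists. Condition (10) rejects every packet emitted before $s_i$, so it implies (B). The test passes by Lemma V.2, which completes the induction.

Lemma V.4 now gives a constant $\kappa_2\ge1$ such that

$$\|x(k)\|+\|u(k)\|\le\kappa_2\rho\ \text{ for }k\le I(\ell+H),\qquad I(\ell+H)\ge\tfrac14\,2^r\rho^p\tau(\rho). \tag{11}$$

Take $\rho$ to be a sufficiently small fixed multiple of $R$. Together with the case $\tau(\rho)=\infty$ treated above, this proves the lower bound in (4).

**[Part 2: Converse]** We may assume that $t_*=\tau(2R)$ is finite. Choose $d,\vartheta^0,\vartheta^1$ that satisfy (2) with $\|d(t_*)\|>2R$. Put $o(j)=0$ at the common zeros of the two words, and $o(j)=[Cd(j)]$ at the other offsets.

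In each round, let $\omega^0$ and $\omega^1$ agree with the real noise before $k_0$. During the round, let $\omega^0$ be zero. Let $\omega^1$ be given by

$$w(k_0+j)=d(j+1)-Ad(j),\qquad v(k_0+j)=o(j)-Cd(j),\qquad 0\le j<t_*,$$

and by zero on the final $g$ steps. Both sequences are admissible. The adversary selects $\omega^\beta$ with a fresh fair bit, so (R2) holds. The entire noise sequence depends only on these bits and can be drawn in advance.

Rounding commutes with integer shifts, so

$$x^1(k_0+j)=x^0(k_0+j)+d(j)\ \ (j\le t_*),\qquad y^1(k_0+j)=y^0(k_0+j)+o(j)\ \ (j<t_*).$$

This gives (R1). It also gives (R3), because the attacker finds the other plant's packet by adding $\pm o(j)$ to the real measurement.

Apply Lemma V.5 conditionally on the seed and all earlier bits. Each round is productive with conditional probability at least $1/2$. The memory grows at most $|\mathcal P_R|$ times, so the state has left the ball by the end of productive round number $|\mathcal P_R|+1$. The expected exit time is thus at most

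$$g+2(|\mathcal P_R|+1)(t_*+g)\le\kappa2^rR^p\tau(2R),$$

where we used (9).

A forger can always deliver the packet of the virtual run. Each round then causes an exit with conditional probability at least $1/2$, which gives the upper bound in (3). ∎

**Proof of Theorem II.2.**

**[Part 1: Upper bound]** Random noise is one of the adversary's options, so it suffices to treat adversarial noise. Assume $N<\infty$.

A *cycle* consists of a quiet phase and the probes that follow it, up to the first passed test. Charge to a cycle the cost from time $t_0+S+n$ until just before the corresponding time of the next cycle. The initial $S+n$ steps of the run cost at most a constant.

Suppose that $D(\ell)\le\sigma$. By Lemma V.4 and (6), the quiet part of the charge is at most $\kappa\sum_{k\le\ell}D(k)^2\le\kappa\sigma^2$. The first probe starts with $\|x(s)\|\le\kappa\sigma$. Each probe multiplies $\|x\|+\sigma$ by at most a constant $\gamma\ge2$, independent of $\sigma$. A cycle with $F$ probes is therefore charged at most

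$$\kappa\sigma^2\gamma^{2F}. \tag{12}$$

At most $t/\ell+1$ cycles begin by time $t$.

*Case 1: $b\le t/\ln t$, or $t=\infty$.* Use the random rule with $\sigma=\Gamma N^{1/p}$ and $\ell=\tau(\sigma)-1$. The memory $M^a(s)$ is fixed before $a$ is drawn. By Lemmas V.2 and V.3, each test fails with conditional probability at most

$$\varepsilon=\kappa(\sigma^{-1}+b\sigma^{-p})\le2\kappa/\Gamma .$$

Fix $\Gamma$ so large that $\varepsilon\gamma^2\le1/2$ and $\ell\ge H$. Then $\mathbb P(F\ge j)\le\varepsilon^{j-1}$ in every cycle, so $\mathbb E\gamma^{2F}\le2\gamma^2$. By (12), the expected average cost is at most $\kappa\sigma^2(1/\ell+1/t)$. Since $\ell\asymp\ln N$ and $\ln N\le\kappa t$, the upper bound in (5) follows.

*Case 2: $t<\infty$ and $b>t/\ln t$.* Here $N\ln N\ge t/2$. Use the ledger rule with $\rho$ equal to a sufficiently large constant times $N^{1/p}$. By (6) and (11), all cycles that begin by time $t$ have $F=1$. We again have $\sigma\asymp N^{1/p}$ and $\ell\asymp\ln N$, so (12) gives the same bound.

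**[Part 2: Productive rounds]** We claim that in both settings, for every $R\ge2$, there are rounds with $t_*\le\kappa\ln R$, each of which is productive with probability at least a constant $\alpha>0$. For adversarial noise, this follows with $\alpha=1/2$ from (6) and the proof of Theorem II.1.

For random noise, take the two alternating words, so that (R1) is vacuous. Condition on the seed, the attacker's earlier private random draws, and the packets emitted before $k_0$. These data determine the received packets and the inputs before $k_0$. Packets are discrete, so the conditional law of the real noise is its prior law conditioned on producing these packets under these inputs. The attacker knows this law, because it reads the packets and the commands.

The attacker draws an independent noise sequence from this law, together with a fair bit $\beta$. Label the real noise $\omega^\beta$ and the drawn sequence $\omega^{1-\beta}$. Given the conditioning data, $(\omega^0,\omega^1)$ is an i.i.d. pair whose law does not depend on $\beta$. This proves (R2). The attacker observes the packets of plant $\beta$ and simulates plant $1-\beta$, which gives (R3).

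Normalize $\|f\|=1$ and write $f^*A=\lambda f^*$, where $|\lambda|>1$. The common inputs cancel in $x^1-x^0$, so

$$f^*\big(x^1(k_0+t_*)-x^0(k_0+t_*)\big)=\lambda^{t_*-1}Z+Y,\qquad Z=f^*\big(w^1(k_0)-w^0(k_0)\big).$$

The variable $Z$ is symmetric and independent of $Y$, and its law is the same in every round. By hypothesis, there are $\varepsilon_0,\alpha>0$ with $\mathbb P(|Z|\ge\varepsilon_0)\ge4\alpha$. Since $\max\{|Y+X|,|Y-X|\}\ge|X|$ for every complex $X$, symmetry gives

$$\mathbb P\big(|\lambda^{t_*-1}Z+Y|\ge\varepsilon_0|\lambda|^{t_*-1}\big)\ge2\alpha .$$

Choose the least $t_*\ge1$ with $\varepsilon_0|\lambda|^{t_*-1}>2R$. Lemma V.5 proves the claim.

**[Part 3: Lower bound]** Let $t$ be finite and $N$ be large. Put $R=c_0N^{1/p}$, with $0<c_0\le1$ to be fixed. A round lasts at most $\kappa\ln N$ steps. The number $I$ of complete rounds in $[1,t]$ therefore satisfies

$$I\ge c_1t/\ln N\ge c_1N/2,$$

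with $c_1$ independent of $c_0$. Also $b\ge N/2$. By (9), we can fix $c_0$ so small that

$$|\mathcal P_R|\le\min\{b,\ \alpha I/2\}.$$

The attack then respects the memory bound.

The expected number of productive rounds is at least $\alpha I$, and at most $|\mathcal P_R|$ rounds enlarge the memory. In expectation, at least $\alpha I/2$ rounds thus contain a state of norm above $R$. It follows that

$$\frac1t\,\mathbb E\sum_{k=1}^t\|x(k)\|_P^2\ge\frac{\alpha I}{2t}\,\lambda_{\min}(P)R^2\ge c\,\frac{N^{2/p}}{\ln N}.$$

For bounded $N$, a positive constant lower bound suffices. Let the attacker stay idle, and let $w$ be i.i.d. and nonconstant, which is possible in both settings. Then $\mathbb E\|x(k)\|^2\ge\operatorname{tr}\operatorname{Cov}w(0)>0$ for all $k\ge1$.

If $b<\infty$, the same attack serves all sufficiently large $t$. This gives the bound on $J(\infty,b)$. Finally, $J(\infty,\infty)\ge J(\infty,b)$ for every finite $b$, so $J(\infty,\infty)=\infty$. ∎

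**Proof of Corollary III.1.** Run the ledger rule in stages $j=0,1,\dots$, with $\rho_j=\Lambda^jD(H+2)$ and with $2^r\lfloor\rho_j^p\rfloor$ cycles in stage $j$. Each stage inherits the last estimate $\bar x$ and starts with an empty ledger.

Suppose that the state and input bound in (11) holds in all stages up to $j$. By Lemma V.4, all states, inputs and outputs through the first $S+n$ steps of stage $j+1$ are bounded by $\kappa\rho_j$, with $\kappa$ independent of $\Lambda$. For a sufficiently large constant $\Lambda$, these times satisfy the bounds required of inactive times at scale $\rho_{j+1}$. The stamp count is unaffected by a time shift. The proof of (11) therefore applies to stage $j+1$, and by induction to every stage.

A time $t$ in stage $j\ge1$ satisfies $t\ge c\rho_{j-1}^p\tau(\rho_{j-1})$. By (6), this gives $\rho_j\le\kappa G(t)$. Stage $0$ only affects the constant, so the first assertion follows.

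For the second assertion, take $R=cG(t)$ with $c$ small. For large $t$, Theorem II.1 and (6) bound the expected exit time of the state by $t/2$. Markov's inequality completes the proof. ∎
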